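\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\sP}{\mathscr P}
\newcommand{\sM}{\mathscr M}
\newcommand{\Ba}{\mathbf a}
\newcommand{\Bb}{\mathbf b}
\newcommand{\law}{\operatorname{law}}

\title{A Comparison Principle under Decreasing Impatience and Closed-loop Equilibria for Dissipative Semi-linear McKean--Vlasov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

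\begin{document}
\maketitle

\begin{abstract}
We ask whether a time-inconsistent McKean--Vlasov control problem inherits well-posedness from the dissipativity of its uncontrolled dynamics. We consider semi-linear dynamics with affine strategies, a quadratic cost in the norm in which the dynamics dissipate, and an explicit bound on the terminal weight. The answer is yes if the discounting has decreasing impatience, as hyperbolic discounting does. There is then a unique equilibrium for every horizon, control matrix and control weight. The proof rests on a comparison principle for nonlinear, possibly degenerate, time-inconsistent problems whose minimal running cost is a Lyapunov function. This principle characterizes decreasing impatience. For monotone two-parameter discount kernels without that property, both existence and uniqueness can fail when the interaction is arbitrarily weak compared with the dissipation.
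\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a filtered probability space carrying a standard Brownian motion $W$. We consider the controlled McKean--Vlasov equation
\begin{equation}\label{mv}
dX(t)=a(t,X(t),\rho(t);u(t))dt+b(t,X(t),\rho(t);u(t))dW(t),\qquad \rho(t)=\law(X(t)).
\end{equation}
At time $\tau$ the decision maker gives the weight $h(\tau,t)$ to a cost paid at time $t$. For non-exponential $h$ her successive selves disagree, and following Strotz \cite{Str} one looks for a strategy from which none of them wants to deviate. Yong \cite{Y} described such strategies by a time-inconsistent Hamilton--Jacobi--Bellman (HJB) equation; see \cite{LMW} for the present state of its theory. Mei and Zhu \cite{MZ} call a distribution curve $\mu$ an \emph{equilibrium} if the strategy computed with $\rho$ frozen at $\mu$ reproduces $\mu$.

Existence of relaxed equilibria has since been proved in \cite{BWYZ,WZ}. Less is known about uniqueness on long horizons. The contraction in \cite{BWYZ} needs a short horizon. Qian \cite{Q} treats linear-quadratic problems coupled through the cost, under an a priori bound that is verified for short horizons or small coupling. For coupling through the dynamics, \cite[Theorem 5.7]{MZ} considers the semi-linear equation
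\begin{equation}\label{intro-sl}
dX(t)=[A(t)X(t)+B(t)u(t)+a(t,\rho(t))]dt+b(t,\rho(t))dW(t)
\end{equation}
and obtains a unique equilibrium when the dissipation rate $L_0$ of $A$ is large. The threshold is not quantified, and the constants in the proof involve $B$ and the cost weights.

Without control there is a well-known threshold. Suppose $A+A'\le-2L_0I$, and let $L_a,L_b$ be the Wasserstein Lipschitz constants of $a,b$. Then \eqref{intro-sl} with $u=0$ contracts as soon as
\begin{equation}\label{intro-diss}
2L_a+L_b^2<2L_0;
\end{equation}
see \cite{W}. \emph{Is this condition already enough for the equilibrium problem, however strong the control is?} Strong controls cannot be treated as a perturbation. The natural alternative is to compare the equilibrium with the strategy $u=0$. But an equilibrium strategy need not minimize the cost of any self, and it can be more expensive than doing nothing.

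We show that the answer depends on the direction in which the selves disagree. The kernel $h$ has \emph{decreasing impatience} if earlier selves discount any given future instant at a rate no higher than later selves do. Our results are the following.

\begin{enumerate}
\item[(1)] Suppose that one action $v_0$ always minimizes the running cost, that this minimal cost is a Lyapunov function for the dynamics under $v_0$, and that a multiple of it dominates the terminal cost. Under decreasing impatience, every admissible equilibrium strategy obeys the cost bounds that the Lyapunov inequality gives for $v_0$. This holds for the weights of the present self and for all more patient weights (Theorem \ref{comp}). No convexity, ellipticity or differentiability of the value function is needed. For every kernel without decreasing impatience the statement is false (Theorem \ref{conv}).

\item[(2)] Consider \eqref{intro-sl} with running cost $|x|^2+\langle Ru,u\rangle$ and a terminal weight $G$ such that $(L_a+L_b^2)|G|<1$. Let $h$ be nonincreasing in $t$ and have decreasing impatience. Then \eqref{intro-diss}, even with equality, gives a unique equilibrium among those with affine strategies, for all $T$, $B$ and $R$. Under \eqref{intro-diss}, equilibria forget their initial law at every exponential rate below the one guaranteed without control (Theorem \ref{main}). The noise may also depend on the state and the control.

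\item[(3)] Monotonicity of $h$ in each variable cannot replace decreasing impatience in (2). For arbitrarily small $L_a/L_0$ we construct a planar problem with no such equilibrium from one initial state and a continuum from another (Theorem \ref{counter}).
\end{enumerate}

The closest earlier estimate is the bound on the equilibrium Riccati equation for weights that are nondecreasing in $\tau$ \cite{Y,DL}. It compares a discounted cost with an undiscounted one. The fixed point argument needs the same weight on both sides, which is what (1) provides, and (3) shows that monotonicity in $\tau$ is not enough. For time-consistent linear-quadratic mean-field games, solvability conditions that do not involve the control coefficients go back to \cite{BSYY}. Decreasing impatience comes from economics \cite{P}, and a weaker form of it is central to time-inconsistent stopping \cite{HN}. Result (1) is close in spirit to the observation in \cite{OR} that sophisticated agents lose little when costs are immediate and rewards are delayed.

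Section \ref{s2} proves the comparison principle and its converse. Section \ref{s3} recalls the notion of equilibrium and derives a moment bound for nonlinear dynamics. Section \ref{s4} treats the semi-linear case, Section \ref{s5} gives the counterexample, and Section \ref{s6} lists what is left open.

\subsection{Notations and Preliminaries}

We write $w$ for the Wasserstein-2 metric on $\sP_2(\R^d)$, so that $w^2(\law(X),\law(Y))\le\E|X-Y|^2$. The set $\sM_\gamma$ of continuous curves $\mu:[0,T]\to\sP_2(\R^d)$ with $\mu(0)=\gamma$ is complete for the uniform metric. The initial $\sigma$-field is independent of $W$ and carries random variables with any prescribed law. A prime denotes transposition, $|G|$ is the operator norm of $G$, and $L$ is a constant that may change from line to line.

\begin{definition}
A \emph{discount kernel} is a positive $C^2$ function $h$ on $\{0\le\tau\le t\le T\}$ with $h(t,t)=1$. We put
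$$\lambda(\tau,t):=-\partial_t\log h(\tau,t),\qquad \lambda_0:=\min_{0\le t\le T}\lambda(0,t).$$
The kernel has \emph{decreasing impatience} if $\lambda(\tau,t)$ is nondecreasing in $\tau$.
\end{definition}

For $h(\tau,t)=h_0(t-\tau)$ this means that $\log h_0$ is convex. Examples are $h_0(s)=(1+cs)^{-p}$ with $c,p>0$ and finite mixtures of exponentials. Under decreasing impatience, for $\tau\le t$,
\begin{equation}\label{psi}
s\mapsto\frac{h(\tau,s)}{h(t,s)}\quad\text{and}\quad s\mapsto-(\partial_\tau\log h)(t,s)\quad\text{are nondecreasing on }[t,T].
\end{equation}

We will use the following covariance identity, a form of the one in \cite{EJ}.

\begin{lemma}\label{cov}
Let $\nu(ds)=n(s)ds+n_T\delta_T(ds)$ on $[t,T]$, with $n\ge0$ continuous and $n_T>0$. For a bounded measurable function $c$ let $\bar c(r)$ be its $\nu$-average over $[r,T]$. For bounded measurable $\psi$ and $c$,
$$\int_{[t,T]}\psi c\,d\nu=\bar\psi(t)\int_{[t,T]}c\,d\nu+\int_t^T\big(\bar\psi(r)-\psi(r)\big)\big(\bar c(r)-c(r)\big)n(r)dr.$$
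\end{lemma}

\begin{proof}
Let $H(r)=\nu([r,T])\ge n_T$. The function $\bar c$ is Lipschitz and $H\,d\bar c/dr=n(\bar c-c)$ almost everywhere. The same holds for $\bar\psi$. Hence $r\mapsto\int_{[r,T]}\psi c\,d\nu-H\bar\psi\bar c$ is Lipschitz with derivative $-n(\bar\psi-\psi)(\bar c-c)$. It vanishes at $r=T$.
\end{proof}

\section{Comparison for Distribution-independent Control}\label{s2}

Let $U$ be a metric space. In this section we study
$$dY(s)=a(s,Y(s);u(s))ds+b(s,Y(s);u(s))dW(s),\qquad Y(t)=x\in\R^d,$$
with the cost
$$J(\tau;t,x;u):=\E_{t,x}\Big[\int_t^Th(\tau,s)f(s,Y(s);u(s))ds+h(\tau,T)g(Y(T))\Big].$$
The functions $a,b,f,g$ are continuous, and $g$ has polynomial growth. A continuous feedback $u:[0,T]\times\R^d\to U$ is \emph{admissible} if, uniformly in $t$, the maps $a(t,x;u(t,x))$ and $b(t,x;u(t,x))$ are Lipschitz in $x$ and $f(t,x;u(t,x))$ has polynomial growth. We assume that constant feedbacks are admissible.

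\begin{definition}\label{strategy}
An admissible $u$ is an \emph{equilibrium strategy} if for all $t<T$, $x\in\R^d$ and $v\in U$,
$$\liminf_{\e\to0^+}\frac1\e\Big(J(t;t,x;v\oplus u|_{[t+\e,T]})-J(t;t,x;u)\Big)\ge0.$$
Here $v\oplus u|_{[t+\e,T]}$ uses $v$ on $[t,t+\e)$ and the feedback $u$ afterwards.
\end{definition}

This is the local optimality of \cite[Proposition 3.3]{MZ}, tested only against constant deviations.

\subsection{The Comparison Principle}

\begin{assumption}\label{lyap}
There are $v_0\in U$, a constant $k>0$ and continuous functions $\kappa,\ell:[0,T]\to\R$ such that $F(t,x):=f(t,x;v_0)$ is of class $C^{1,2}$ and:
\begin{enumerate}
\item[(1)] $f(t,x;v)\ge F(t,x)$ for all $(t,x,v)$;
\item[(2)] $F_t+a(t,x;v_0)\cdot DF+\frac12\operatorname{Tr}[(bb')(t,x;v_0)D^2F]\le-\kappa(t)F+\ell(t)$;
\item[(3)] $g(x)\le kF(T,x)$ for all $x$.
\end{enumerate}
\end{assumption}

Given $(t,x)$, let $z$ solve
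$$\dot z(s)=-\kappa(s)z(s)+\ell(s),\qquad z(t)=F(t,x).$$
If $Y^0$ denotes the state under the constant action $v_0$, then $\E_{t,x}F(s,Y^0(s))\le z(s)$. The next theorem transfers this bound to equilibrium strategies, in integrated form.

\begin{theorem}\label{comp}
Let $h$ have decreasing impatience, let Assumption \ref{lyap} hold, and let $u$ be an equilibrium strategy with state process $Y$. For every $(t,x)$ and every nondecreasing $\psi:[t,T]\to[0,\infty)$,
\begin{equation}\label{compineq}
\begin{aligned}
&\E_{t,x}\Big[\int_t^T\psi(s)h(t,s)f\big(s,Y(s);u(s,Y(s))\big)ds+\psi(T)h(t,T)g(Y(T))\Big]\\
&\qquad\le\int_t^T\psi(s)h(t,s)z(s)ds+k\psi(T)h(t,T)z(T).
\end{aligned}
\end{equation}
\end{theorem}

The idea is as follows. If the bound holds at all later times, then at each of them the average of the normalized future costs is at most the current one. Moving weight towards the future therefore lowers the average. So a continuation that is acceptable to the present self is also acceptable to the earlier, more patient selves.

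\begin{proof}
(1) \emph{Normalization.} Put
$$m(s)=e^{-\int_0^s\kappa(r)dr},\quad \hat\ell(s)=\int_s^T\frac{\ell(r)}{m(r)}dr,\quad \tilde F=\frac Fm+\hat\ell,\quad \tilde f=\frac fm+\hat\ell,$$
and $\nu_\tau(ds)=h(\tau,s)m(s)\big(ds+k\delta_T(ds)\big)$. By Assumption \ref{lyap}(2), It\^o's formula and the polynomial growth of $F$, the process $\tilde F(s,Y^0(s))$ is a supermartingale. For given $(t,x)$ define
$$c(s)=\E_{t,x}\tilde f\big(s,Y(s);u(s,Y(s))\big)\quad(t\le s<T),\qquad c(T)=\frac{\E_{t,x}g(Y(T))}{km(T)},$$
$$I_\psi(t,x)=\int_{[t,T]}\psi(s)\big(c(s)-\tilde F(t,x)\big)\nu_t(ds).$$
Since $z(s)=m(s)(\tilde F(t,x)-\hat\ell(s))$, inequality \eqref{compineq} says that $I_\psi(t,x)\le0$. For $\tau\le t$ define the excess cost
\begin{equation}\label{excess}
\cE(\tau;t,x)=\int_{[t,T]}\big(c-\tilde F(t,x)\big)d\nu_\tau=J(\tau;t,x;u)+\int_{[t,T]}\big(\hat\ell-\tilde F(t,x)\big)d\nu_\tau,
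\end{equation}
and let $N(t,x)=\cE(t;t,x)$. By Assumption \ref{lyap}(3), $N(T,\cdot)\le0$.

By the standard moment and stability estimates for Lipschitz SDEs, $\cE$ and $\cE_\tau$ are continuous and have polynomial growth. Fix $V(x)=(1+|x|^2)^j$ with $j$ so large that $\cE/V\to0$ as $|x|\to\infty$, uniformly in $(\tau,t)$. Both $\E_{t,x}V(Y(s))$ and $\E_{t,x}V(Y^0(s))$ are at most $e^{L(s-t)}V(x)$. Define the continuous function
$$\omega(r)=\sup_{\tau\le r,\ y\in\R^d}\frac{\cE(\tau;r,y)^+}{V(y)}.$$

(2) \emph{Changing the weight.} Let bars denote averages for $\nu_t$ as in Lemma \ref{cov}. For $t\le r<T$, the Markov property gives
$$\bar c(r)=\frac{\E_{t,x}\cE(t;r,Y(r))}{\nu_t([r,T])}+\E_{t,x}\tilde F(r,Y(r)).$$
The last term is at most $c(r)$ by Assumption \ref{lyap}(1). The denominator is bounded below because $k>0$. Hence $\bar c(r)-c(r)\le L\omega(r)V(x)$. If $\psi$ is nondecreasing, of any sign, then $0\le\bar\psi-\psi\le2\|\psi\|_\infty$. Lemma \ref{cov}, applied to $\psi$ and $c-\tilde F(t,x)$, now yields
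\begin{equation}\label{star}
I_\psi(t,x)\le\bar\psi(t)N(t,x)+L\|\psi\|_\infty V(x)\int_t^T\omega(r)dr.
\end{equation}
For the two functions in \eqref{psi}, $I_\psi(t,x)$ equals $\cE(\tau;t,x)$ and $-\cE_\tau(t;t,x)$ respectively. Therefore
\begin{align}
\omega(t)&\le L\sup_x\frac{N(t,x)^+}{V(x)}+L\int_t^T\omega(r)dr,\label{om}\\
\cE_\tau(t;t,x)&\ge-L|N(t,x)|-LV(x)\int_t^T\omega(r)dr.\label{etau}
\end{align}

(3) \emph{Local optimality.} Let $t<T$. Definition \ref{strategy} with $v=v_0$ reads
$$\E_{t,x}\Big[\int_t^{t+\e}h(t,s)F(s,Y^0(s))ds+J(t;t+\e,Y^0(t+\e);u)\Big]\ge J(t;t,x;u)-o(\e).$$
The supermartingale property gives
$$\E_{t,x}\Big[\int_t^{t+\e}\tilde F(s,Y^0(s))\nu_t(ds)+\nu_t([t+\e,T])\tilde F(t+\e,Y^0(t+\e))\Big]\le\nu_t([t,T])\tilde F(t,x).$$
Subtract the second inequality from the first and add $\int_{[t,T]}\hat\ell\,d\nu_t$ to both sides. By \eqref{excess},
$$\E_{t,x}\cE(t;t+\e,Y^0(t+\e))\ge N(t,x)-o(\e).$$
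Since $N(t+\e,y)=\cE(t;t+\e,y)+\int_t^{t+\e}\cE_\tau(\tau;t+\e,y)d\tau$, dominated convergence shows that
\begin{equation}\label{dini}
\liminf_{\e\to0^+}\frac1\e\Big(\E_{t,x}N(t+\e,Y^0(t+\e))-N(t,x)\Big)\ge\cE_\tau(t;t,x).
\end{equation}

(4) \emph{Maximum principle.} Suppose that $N$ is positive somewhere. For $\Lambda>0$, the function $e^{\Lambda t}N(t,x)/V(x)$ attains its maximum $M>0$ at a point $(t_0,x_0)$ with $t_0<T$. The constants $L$ below do not depend on $\Lambda$. Since $e^{-\Lambda t}$ is decreasing, \eqref{om} and Gronwall's inequality give $\omega(t)\le LMe^{-\Lambda t}$. As $N(t_0,x_0)=Me^{-\Lambda t_0}V(x_0)$, \eqref{etau} gives
$$\cE_\tau(t_0;t_0,x_0)\ge-LN(t_0,x_0).$$
On the other hand,
$$\E_{t_0,x_0}N(t_0+\e,Y^0(t_0+\e))\le Me^{-\Lambda(t_0+\e)}e^{L\e}V(x_0)=e^{(L-\Lambda)\e}N(t_0,x_0).$$
By \eqref{dini}, $L-\Lambda\ge-L$, which is false for large $\Lambda$.

Thus $N\le0$. Then $\omega=0$ by \eqref{om}, and \eqref{star} gives $I_\psi\le0$ for every nondecreasing $\psi\ge0$.
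\end{proof}

A suitable choice of $\psi$ removes the kernel from the estimate.

\begin{corollary}\label{expw}
In Theorem \ref{comp}, let $\kappa$ be constant and $F,g,\ell\ge0$. Let $\theta\ge-\lambda_0$, and suppose that $\sigma:=\kappa-\theta>0$ and $\sigma k\le1$. Then, with $q:=1-(1-\sigma k)e^{-\sigma T}\le1$,
$$\int_0^Te^{\theta s}\,\E_{0,x}f\big(s,Y(s);u(s,Y(s))\big)ds\le\frac q\sigma\Big(F(0,x)+\int_0^Te^{\theta s}\ell(s)ds\Big).$$
\end{corollary}

\begin{proof}
The function $\psi(s)=e^{\theta s}/h(0,s)$ has logarithmic derivative $\theta+\lambda(0,s)\ge0$. Use it in \eqref{compineq} with $t=0$, and drop the term containing $g$. On the right-hand side insert
$$e^{\theta s}z(s)=e^{-\sigma s}F(0,x)+\int_0^se^{-\sigma(s-r)}e^{\theta r}\ell(r)dr.$$
The claim follows from Fubini's theorem, because for $0\le r\le T$,
\[\int_r^Te^{-\sigma(s-r)}ds+ke^{-\sigma(T-r)}=\frac{1-(1-\sigma k)e^{-\sigma(T-r)}}\sigma\le\frac q\sigma.\qedhere\]
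\end{proof}

\subsection{Necessity of Decreasing Impatience}

The example below has a controlled diffusion coefficient and a running cost that changes sign. Both are allowed in Theorem \ref{comp}.

\begin{theorem}\label{conv}
Let $h$ be a discount kernel without decreasing impatience. Then there are a one-dimensional problem satisfying Assumption \ref{lyap} and an equilibrium strategy for which \eqref{compineq} fails with $\psi=1$.
\end{theorem}

\begin{proof}
By continuity, $\lambda(\tau_0,s)>\lambda(t_0,s)$ for all $s\in[s_1,s_2]$, for some $\tau_0<t_0<s_1<s_2<T$. So we can choose $c$ with
$$\frac{h(t_0,s_1)}{h(t_0,s_2)}<c<\frac{h(\tau_0,s_1)}{h(\tau_0,s_2)}.$$
Let $\varphi$ be smooth and nonincreasing, with $\varphi(s_1)=1$ and $\varphi(s_2)=-c$. For a smooth $m>0$ put
$$P(\tau;t)=\int_t^Th(\tau,s)m(s)\varphi(s)ds+h(\tau,T)m(T)\varphi(T).$$
Take $m(s)ds$ weakly close to $\delta_{s_1}+\delta_{s_2}$, with $m(T)$ small. Then $P(t_0;t_0)<0<P(\tau_0;t_0)$. Choose a continuous $\chi\ge0$, not identically zero, whose support lies in $(\tau_0,s_1)$ and satisfies $P(s;s)<0<P(\tau_0;s)$.

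Now let $U=[0,\infty)$, $v_0=0$ and
$$a=0,\qquad b=\chi(t)v,\qquad f=m(t)\varphi(t)x^2+\tfrac12v^4,\qquad g=m(T)\varphi(T)x^2.$$
Assumption \ref{lyap} holds with $\kappa=-\dot m/m$, $\ell=0$ and $k=1$. For a strategy that does not depend on $x$,
$$J(\tau;t,x;u)=P(\tau;t)x^2+\int_t^T\Big(\tfrac12h(\tau,s)u(s)^4+P(\tau;s)\chi(s)^2u(s)^2\Big)ds.$$
The value $u(t)=\chi(t)\sqrt{\max\{-P(t;t),0\}}$ minimizes $\frac12v^4+P(t;t)\chi(t)^2v^2$, so this $u$ is an equilibrium strategy. It satisfies $J(\tau_0;\tau_0,0;u)>0$, whereas $z=0$ for the initial pair $(\tau_0,0)$.
\end{proof}

\section{Equilibrium}\label{s3}

We return to \eqref{mv}, with $a,b$ continuous in all variables and the cost of Section \ref{s2}. Replacing $\rho(t)$ by a given curve $\mu(t)$ produces a distribution-independent problem, which we call the problem \emph{frozen at} $\mu$. We assume that it satisfies the standing conditions of Section \ref{s2}. The following notion is taken from \cite[Definitions 4.1 and 6.1]{MZ}.

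\begin{definition}\label{equil}
A curve $\mu\in\sM_\gamma$ is an \emph{equilibrium} if the problem frozen at $\mu$ has an equilibrium strategy $u$ whose state process $X$, started with law $\gamma$, satisfies $\law(X(t))=\mu(t)$ for all $t$. It is an \emph{affine equilibrium} if $u$ can be chosen affine in $x$.
\end{definition}

The comparison principle bounds the time-averaged cost of every equilibrium, with constants that do not depend on the horizon or on how the control acts.

\begin{theorem}
Let $h$ have decreasing impatience and $\lambda_0\ge0$. Suppose that $F=f(\cdot,\cdot\,;v_0)\in C^{1,2}$ has at most quadratic growth and that $0\le F\le f$. Suppose also that, for constants $0\le\beta<\kappa$ and $\ell_0\ge0$, we have $0\le g\le F(T,\cdot)/\kappa$ and
$$F_t+a(t,x,\rho;v_0)\cdot DF+\tfrac12\operatorname{Tr}[(bb')(t,x,\rho;v_0)D^2F]\le-\kappa F+\beta\int F(t,y)\rho(dy)+\ell_0$$
for all $(t,x,\rho)$. Then every equilibrium satisfies
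$$\int_0^T\E f\big(t,X(t);u(t,X(t))\big)dt\le\frac1{\kappa-\beta}\Big(\int F(0,x)\gamma(dx)+\ell_0T\Big).$$
\end{theorem}

\begin{proof}
Apply Corollary \ref{expw} to the frozen problem with $\theta=0$, $k=1/\kappa$ and the continuous function $\ell(t)=\ell_0+\beta\E F(t,X(t))$. Then integrate against $\gamma$. This shows that the left-hand side $I$ is finite. Since $F\le f$, it also shows that $\kappa I\le\int F(0,x)\gamma(dx)+\ell_0T+\beta I$.
\end{proof}

\section{Semi-linear Distribution-dependent Dynamics}\label{s4}

From now on $W$ is one-dimensional and $U=\R^l$. The dynamics and costs are
\begin{equation}\label{sl}
\begin{gathered}
dX=[A(t)X+B(t)u+a(t,\rho(t))]dt+[C(t)X+D(t)u+b(t,\rho(t))]dW,\\
f(t,x;v)=|x|^2+\langle R(t)v,v\rangle,\qquad g(x)=\langle Gx,x\rangle.
\end{gathered}
\end{equation}
Costs that depend only on $(\tau,t,\rho)$, as in \cite[Section 5]{MZ}, may be added without changing the equilibria.

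\begin{assumption}\label{asl}
(1) The matrices $A,B,C,D,R$ are continuous in $t$. The matrices $R(t)>0$ and $G\ge0$ are symmetric. The maps $a,b:[0,T]\times\sP_2(\R^d)\to\R^d$ are continuous, and Lipschitz in $\rho$ uniformly in $t$.

(2) The constants $\kappa\in\R$ and $\beta>0$ satisfy, for all $t,y,\rho_1,\rho_2$,
\begin{equation}\label{diss}
2\langle y,A(t)y+a(t,\rho_1)-a(t,\rho_2)\rangle+|C(t)y+b(t,\rho_1)-b(t,\rho_2)|^2\le-\kappa|y|^2+\beta w^2(\rho_1,\rho_2).
\end{equation}
\end{assumption}

Condition \eqref{diss} concerns only the uncontrolled equation. It implies that the squared Wasserstein distance between two uncontrolled solutions is at most $e^{-(\kappa-\beta)t}$ times its initial value \cite{W}.

\subsection{The Frozen Problem}

Replace $a(t,\rho(t))$ and $b(t,\rho(t))$ by continuous functions $\Ba(t)$ and $\Bb(t)$. Consider a feedback $u(t,x)=-K(t)x-\zeta(t)$ with continuous coefficients, and write $A_K=A-BK$ and $C_K=C-DK$. By It\^o's formula,
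$$J(\tau;t,x;u)=\langle P^K(\tau;t)x,x\rangle+2\langle p(\tau;t),x\rangle+J(\tau;t,0;u),$$
where $P=P^K\ge0$ and $p$ solve, in the variable $t$,
\begin{align}
&\dot P+PA_K+A_K'P+C_K'PC_K+h(\tau,t)(I+K'RK)=0,&&P(\tau;T)=h(\tau,T)G,\label{P}\\
&\dot p+A_K'p+P(\Ba-B\zeta)+C_K'P(\Bb-D\zeta)+h(\tau,t)K'R\zeta=0,&&p(\tau;T)=0.\label{p}
\end{align}
Again by It\^o's formula, the limit in Definition \ref{strategy} equals $\mathcal H(v)-\mathcal H(u(t,x))$, where
$$\mathcal H(v)=2\langle Px+p,Bv\rangle+\langle P(Cx+Dv+\Bb),Cx+Dv+\Bb\rangle+\langle Rv,v\rangle$$
and $P,p$ are evaluated at $(t;t)$. Put $\mathcal K(t,P)=(R+D'PD)^{-1}(B'P+D'PC)$. Then $u$ is an equilibrium strategy if and only if
\begin{align}
K(t)&=\mathcal K(t,P^K(t;t)),\label{K}\\
\zeta(t)&=\big(R+D'P^K(t;t)D\big)^{-1}\big(B'p(t;t)+D'P^K(t;t)\Bb(t)\big).\label{zeta}
\end{align}
The pair \eqref{P}, \eqref{K} is the equilibrium Riccati equation of \cite{Y}. It does not involve $\Ba$ or $\Bb$.

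\begin{lemma}\label{frozen}
Let Assumption \ref{asl} hold.
\begin{enumerate}
\item[\rm(1)] For any discount kernel, \eqref{K} has at most one continuous solution. If it has one, then for each $(\Ba,\Bb)$ there is exactly one affine equilibrium strategy. Its intercept $\zeta$ is linear in $(\Ba,\Bb)$, and
$$\int_0^T|\zeta|^2dt\le L\int_0^T(|\Ba|^2+|\Bb|^2)dt.$$
\item[\rm(2)] If $h$ has decreasing impatience, then \eqref{K} has a continuous solution on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Phi(K)(t)$ be the right-hand side of \eqref{K}. We measure gain matrices in the Frobenius norm. The map $\mathcal K(t,\cdot)$ is Lipschitz on bounded sets of nonnegative matrices, uniformly in $t$. Hence Gronwall's inequality, applied to \eqref{P}, gives
\begin{equation}\label{volt}
|\Phi(K_1)(t)-\Phi(K_2)(t)|\le L_M\int_t^T|K_1(s)-K_2(s)|ds\qquad\text{if }|K_1|,|K_2|\le M.
\end{equation}
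This proves uniqueness. Given $K$, solve \eqref{p} by variation of constants and substitute the result into \eqref{zeta}. We obtain
$$\zeta(t)=M_0(t)\Bb(t)+\int_t^T\big[M_1(t,s)\Ba(s)+M_2(t,s)\Bb(s)+M_3(t,s)\zeta(s)\big]ds$$
with continuous matrices $M_i$ that do not depend on $(\Ba,\Bb)$. This is a linear Volterra equation of the second kind, and the remaining assertions follow.

(2) Suppose that \eqref{K} holds on $[t_1,T]$. Then $-K(t)x$ is an equilibrium strategy on that interval for $\Ba=\Bb=0$. By \eqref{diss} with $\rho_1=\rho_2$, Assumption \ref{lyap} holds with $v_0=0$, $F=|x|^2$, $\ell=0$ and $k=|G|+1$. Theorem \ref{comp} with $\psi=1$ gives
\begin{equation}\label{Pbar}
0\le P^K(t;t)\le\bar PI\quad(t_1\le t\le T),\qquad \bar P:=(T+k)e^{|\kappa|T}\max h.
\end{equation}
Choose $M>\max\{|\mathcal K(t,P)|:0\le t\le T,\ 0\le P\le\bar PI\}$, and let $\Pi$ be the projection onto the ball of radius $M$. By \eqref{volt}, some iterate of $\Pi\circ\Phi$ is a contraction on the continuous functions with values in this ball. Let $K$ be its fixed point, so that $K=\Pi\circ\Phi(K)$.

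Since $P^K(T;T)=G$, we have $|\Phi(K)(T)|<M$. Let $t_1$ be the least time such that $|\Phi(K)|\le M$ on $[t_1,T]$. Then \eqref{K} holds on $[t_1,T]$, and $|\Phi(K)(t_1)|<M$ by \eqref{Pbar}. By continuity, $t_1=0$.
\end{proof}

\subsection{Dissipative Case}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
Let Assumption \ref{asl} hold, let $h$ have decreasing impatience, and suppose that
\begin{equation}\label{threshold}
\beta\le\kappa+\lambda_0,\qquad \beta|G|<1.
\end{equation}
\begin{enumerate}
\item[\rm(1)] For every $\gamma\in\sP_2(\R^d)$ there is exactly one affine equilibrium in $\sM_\gamma$.
\item[\rm(2)] Let $\mu_1,\mu_2$ be the affine equilibria starting from $\gamma_1,\gamma_2$. If $-\lambda_0\le\theta<\kappa-\beta$ and $(\kappa-\theta)|G|\le1$, then
\begin{align}
\int_0^Te^{\theta t}w^2(\mu_1(t),\mu_2(t))dt&\le\frac{w^2(\gamma_1,\gamma_2)}{\kappa-\beta-\theta},\label{stab}\\
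w^2(\mu_1(t),\mu_2(t))&\le\Big(1+\frac{L_*+|\theta|}{\kappa-\beta-\theta}\Big)e^{-\theta t}w^2(\gamma_1,\gamma_2).\label{point}
\end{align}
Here $L_*$ depends only on bounds for $A,B,C,D,R^{-1}$ and on the Lipschitz constants of $a,b$. In particular, it does not depend on $T$ or $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\mu\in\sM_\gamma$, Lemma \ref{frozen} gives a unique affine equilibrium strategy for the problem frozen at $\mu$. Let $\cS\mu\in\sM_\gamma$ be the distribution curve of its state process. The affine equilibria are the fixed points of $\cS$.

Take two curves $\mu_1,\mu_2$, with frozen coefficients $(\Ba_i,\Bb_i)$, strategies $-Kx-\zeta_i$ and state processes $X_i$ started at $\xi_i$. Put $Y=X_1-X_2$ and $\hat u=-KY-(\zeta_1-\zeta_2)$. Then
$$dY=[AY+B\hat u+\Ba_1-\Ba_2]dt+[CY+D\hat u+\Bb_1-\Bb_2]dW.$$
By the linearity in Lemma \ref{frozen}(1), $y\mapsto-Ky-(\zeta_1-\zeta_2)$ is itself an equilibrium strategy, for the problem with coefficients $(\Ba_1-\Ba_2,\Bb_1-\Bb_2)$. By \eqref{diss}, that problem satisfies Assumption \ref{lyap} with
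$$v_0=0,\qquad F=|y|^2,\qquad \ell(t)=\beta w^2(\mu_1(t),\mu_2(t)),$$
and any positive $k\ge|G|$. Condition on $Y(0)$ and apply Corollary \ref{expw}. For $\theta,\sigma,k,q$ as in that corollary,
\begin{equation}\label{key}
Z:=\int_0^Te^{\theta t}\E\big[|Y|^2+\langle R\hat u,\hat u\rangle\big]dt\le\frac q\sigma\Big(\E|\xi_1-\xi_2|^2+\beta\int_0^Te^{\theta t}w^2(\mu_1(t),\mu_2(t))dt\Big).
\end{equation}

(1) Take $\xi_1=\xi_2$, $\theta=\kappa-\beta$ and $k\in(|G|,1/\beta)$, which \eqref{threshold} permits. Then $\sigma=\beta$ and $q<1$, so
\begin{equation}\label{contr}
\int_0^Te^{\theta t}w^2(\cS\mu_1(t),\cS\mu_2(t))dt\le q\int_0^Te^{\theta t}w^2(\mu_1(t),\mu_2(t))dt.
\end{equation}
Hence $\cS$ has at most one fixed point. The bound on $\zeta$ in Lemma \ref{frozen} and the usual estimate for linear SDEs also give
\begin{equation}\label{unif}
\sup_tw^2(\cS\mu_1(t),\cS\mu_2(t))\le L\int_0^Tw^2(\mu_1(t),\mu_2(t))dt.
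\end{equation}
By \eqref{contr} and \eqref{unif}, $\sup_tw^2(\cS^{j+1}\mu(t),\cS^j\mu(t))\le Lq^j$ for any fixed $\mu\in\sM_\gamma$. So the iterates converge in $\sM_\gamma$, and their limit is a fixed point by \eqref{unif}.

(2) Let $(\xi_1,\xi_2)$ be an optimal coupling of $\gamma_1$ and $\gamma_2$. Take $k=1/\sigma$, so that $q=1$. Now $w^2(\mu_1(t),\mu_2(t))\le\E|Y(t)|^2$, and \eqref{key} gives $\sigma Z\le w^2(\gamma_1,\gamma_2)+\beta Z$. Thus $Z\le w^2(\gamma_1,\gamma_2)/(\kappa-\beta-\theta)$, which proves \eqref{stab}. By It\^o's formula,
$$\frac d{dt}\E|Y|^2\le L_*\E\big[|Y|^2+\langle R\hat u,\hat u\rangle\big]$$
with $L_*$ as in the statement. Hence $e^{\theta t}\E|Y(t)|^2\le w^2(\gamma_1,\gamma_2)+(L_*+|\theta|)Z$, which proves \eqref{point}.
\end{proof}

\begin{remark}\label{rem}
(1) Let $C=0$ and $A+A'\le-2L_0I$, and let $L_a,L_b$ be Lipschitz constants of $a,b$, not both zero. Then \eqref{diss} holds with $\kappa=2L_0-L_a$ and $\beta=L_a+L_b^2$. The first condition in \eqref{threshold} becomes
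$$2L_a+L_b^2\le2L_0+\lambda_0,$$
and $\lambda_0\ge0$ when $h$ is nonincreasing in $t$. For example, the unbounded drift $a(t,\rho)=\int x\rho(dx)$ mentioned in \cite[Remark 5.4]{MZ} is then covered for $L_0\ge1$, $L_b=0$ and $|G|<1$. If $L_a=L_b=0$, the map $\cS$ is constant and uniqueness is immediate.

(2) The constant in \eqref{stab} is the best one that does not depend on $T$. Take $d=1$, $A=-L_0$, $a(t,\rho)=L_a\int x\rho(dx)$, $B=C=D=b=G=0$ and Dirac initial laws. Then $w^2(\mu_1(t),\mu_2(t))=e^{-(\kappa-\beta)t}w^2(\gamma_1,\gamma_2)$, and \eqref{stab} becomes an equality as $T\to\infty$.

(3) A state cost $\langle Q(t)x,x\rangle$ with $Q>0$ of class $C^1$ reduces to \eqref{sl} by the substitution $x\mapsto Q(t)^{1/2}x$. The hypotheses must then hold in the new variables. So dissipation is measured in the norm of the running cost, and all costs share one kernel. In these two respects our setting is narrower than that of \cite{MZ}, where the weights depend freely on $(\tau,t)$ and the condition is stated for the eigenvalues of $A$.
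\end{remark}

\section{A Counterexample without Decreasing Impatience}\label{s5}

In the following example the early selves count the effort of the later selves but hardly count its benefit. To reduce that effort slightly, they push the state far in a direction whose cost they barely feel.

\begin{theorem}\label{counter}
Let $d=2$, $l=1$, $T=1$, $A=-I$, $R=1$ and $C=D=b=G=0$. For every $\beta\in(0,1)$ there are $B$, $a$ and a discount kernel $h$, nondecreasing in $\tau$ and nonincreasing in $t$, with the following properties.
\begin{enumerate}
\item[\rm(1)] Assumption \ref{asl} holds with this $\beta$ and $\kappa=2-\beta$. In particular, \eqref{threshold} holds.
\item[\rm(2)] Every frozen problem has exactly one affine equilibrium strategy.
\item[\rm(3)] There is no affine equilibrium from the initial state $(0,1)'$, and there is a continuum of them from the initial state $0$.
\end{enumerate}
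\end{theorem}

\begin{proof}
\emph{The data.} Let $e_1,e_2$ be the standard basis, and let $n>0$ and $0<\e<1/8$. Choose smooth nonincreasing functions $\eta,\chi$ such that
$$\eta=1\text{ on }[0,3\e],\quad\eta=\e\text{ on }[4\e,1],\qquad\chi=1\text{ on }[0,\e],\quad\chi=0\text{ on }[2\e,1].$$
Then $h(\tau,t)=\eta(t)^{\chi(\tau)}$ is a discount kernel with the stated monotonicity. It equals $\eta(t)$ for $\tau\le\e$ and $1$ for $\tau\ge2\e$. Let $\varphi\in C(\R)$ be supported in $[0,1]$ with $\int\varphi^2=1$, and put
$$B(t)=\e^{-1/2}\big[\varphi(t/\e)(e_1+ne_2)+\varphi(t/\e-2)e_1\big].$$

\emph{The frozen problem.} Given $\Ba$, define $u$ in three pieces.
\begin{itemize}
\item On $[2\e,1]$, use the optimal feedback of the undiscounted linear-quadratic problem. It vanishes on $[3\e,1]$, where $B=0$.
\item On $[\e,2\e]$, put $u=0$.
\item On $[0,\e]$, use the optimal feedback for the running cost $|x|^2+u^2$ and the convex quadratic terminal cost $J(0;\e,\cdot\,;u)$.
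\end{itemize}
This feedback is affine. It is continuous because $B$ vanishes at the junctions. All selves in the first piece share one weight, as do all selves in the third, and $B=0$ in the second. So $u(t,x)$ minimizes $\mathcal H$ at every $(t,x)$, and $u$ is an equilibrium strategy. Lemma \ref{frozen}(1) gives (2).

\emph{The response to a late drift.} Fix a continuous $\vartheta:[0,1]\to[0,1]$, supported in $[1/2,1]$ and not identically zero. For $\alpha\in\R$ take
\begin{equation}\label{drift}
\Ba(t)=\alpha\vartheta(t)e^{-t}e_1.
\end{equation}
Let $X=(X_1,X_2)'$ be the state started at $x=(x_1,x_2)'$. After time $\e$ its second coordinate solves $\dot X_2=-X_2$. By linearity there are $\Gamma\in\R$ and $\Gamma_0\in\R^2$ such that
\begin{equation}\label{resp}
X_2(t)=e^{-t}\big(\Gamma\alpha+\langle\Gamma_0,x\rangle\big),\qquad\e\le t\le1.
\end{equation}
We compute their limits as $\e\to0$ with $n$ fixed. Regard $\alpha$ as an extra, constant state coordinate, so that all costs are nonnegative quadratic forms in $(x,\alpha)$. Put
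$$\pi_j=\int_0^1e^{-2t}\Big(\int_0^t\vartheta(s)ds\Big)^jdt>0,\qquad j=0,1,2.$$
Since $u=0$ on $[3\e,1]$,
$$J(3\e;3\e,x;u)\to\pi_0|x|^2+2\pi_1\alpha x_1+\pi_2\alpha^2.$$

On $[2\e,3\e]$ substitute $s=t/\e-2$ and $\tilde u=\sqrt\e\,u$. The problem becomes
$$\frac{dX}{ds}=-\e X+\varphi(s)\tilde u\,e_1\quad\text{on }[0,1],\qquad\text{with running cost }\tilde u^2+\e|X|^2.$$
Its Riccati equation has a solution on $[0,1]$ for every $\e\ge0$ and every nonnegative terminal form, and the solution depends continuously on both. So the optimal controls and trajectories converge uniformly to those for $\e=0$. For $\e=0$, the Cauchy--Schwarz inequality shows that the optimal control is $v_1\varphi$ for some $v_1\in\R$. Minimizing over $v_1$ gives $v_1=-(\pi_0x_1+\pi_1\alpha)/(1+\pi_0)$.

The self at time $0$ gives weight $1$ to this control cost. She gives total weight $\int_\e^1\eta\,dt\le4\e$ to the state cost after time $\e$, and the state stays bounded by $L(|x|+|\alpha|)$. Therefore
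$$J(0;\e,x;u)\to\frac{(\pi_0x_1+\pi_1\alpha)^2}{(1+\pi_0)^2}.$$
Now rescale $[0,\e]$ in the same way. The limiting optimal control is $v_2\varphi$, where $v_2$ minimizes $v^2+(\pi_0(x_1+v)+\pi_1\alpha)^2/(1+\pi_0)^2$. That is,
$$v_2=-\frac{\pi_0(\pi_0x_1+\pi_1\alpha)}{\pi_0^2+(1+\pi_0)^2}.$$
Since $X_2(\e)\to x_2+nv_2$, we conclude that
$$\Gamma\to-\frac{n\pi_0\pi_1}{\pi_0^2+(1+\pi_0)^2},\qquad\langle\Gamma_0,e_2\rangle\to1.$$

\emph{Closing the loop.} Choose $n$ large and then $\e$ small, so that $|\Gamma|\ge1/\beta$ and $\langle\Gamma_0,e_2\rangle\ne0$. Define
$$a(t,\rho)=\frac{\vartheta(t)}\Gamma\Big(\int y_2\,\rho(dy)\Big)e_1.$$
This map is $\beta$-Lipschitz, so (1) holds by Remark \ref{rem}(1).

An affine equilibrium from a point $x$ is a deterministic path with $X_2(t)=ce^{-t}$ on $[\e,1]$ for some $c\in\R$. Its frozen drift is \eqref{drift} with $\alpha=c/\Gamma$. Then \eqref{resp} gives $c=c+\langle\Gamma_0,x\rangle$, which is impossible for $x=e_2$. For $x=0$ and any $\alpha$, the path \eqref{resp} reproduces the drift \eqref{drift}, and so is an affine equilibrium. Different values of $\alpha$ give different paths.
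\end{proof}

\section{Concluding Remarks}\label{s6}

Decreasing impatience is exactly the condition under which equilibrium strategies always inherit the Lyapunov bounds \eqref{compineq}. For the semi-linear problem \eqref{sl}, it allows strong dissipativity to be replaced by \eqref{threshold}, in which the control coefficients do not appear.

Three questions are left open. First, \eqref{stab} is sharp, but we do not claim that \eqref{threshold} is the weakest condition for existence and uniqueness alone. Second, the kernel in Theorem \ref{counter} is not a function of $t-\tau$, and we do not know whether Theorem \ref{main}(1) can fail for a nonincreasing $h_0(t-\tau)$ that is not log-convex. Third, as in \cite[Section 5]{MZ}, uniqueness is proved only among equilibria with affine strategies.

\end{document}
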